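\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Parametric separation rates for testing equal division\\ from the stationary density of a size-structured PDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test whether cells divide into two equal daughters, from $n$ independent observations drawn from the stationary density of the `mitosis' model or of the `adder' model. The growth and division rates are known power functions. For the goodness-of-fit procedure proposed so far, the separation rate in $L^2$ is bounded by a multiple of $(\sqrt{\log\log n}/n)^{2s/(4s+1)}$, for bounded one-dimensional densities of smoothness $s$. We prove that, against the bounded stationary densities of either model, the minimax rate is $n^{-1/2}$. No smoothness is assumed, and the adder model is covered even when only sizes are recorded. The rate is also $n^{-1/2}$ when separation is measured in $L^1$ or by the variance of the division kernel, and for the variance we obtain the exact asymptotic constant. All symmetric kernels on $(0,1)$ are allowed, except when growth is superlinear and the division hazard per unit of size does not increase. In that case their variance is kept away from its maximal value $1/4$.
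\end{abstract}

\noindent AMS2020: 62G10, 62C20, 92D25.

\section{Introduction}

Unequal sharing between the two daughters of a dividing cell has been linked with ageing \citep{Stewart05}, and one would like to detect it in populations whose divisions cannot be watched. Suppose that a cell of size $x$ grows at speed $g(x)$ and splits into cells of sizes $\theta x$ and $(1-\theta)x$, where $\theta$ has a law $\kappa$ that is symmetric about $1/2$. In the mitosis model, division occurs at rate $B(x)$. The stationary density $N$ and the growth exponent $\lambda$ of the population solve
\begin{equation}\label{mitosis}
\lambda N+\partial_x(gN)+BN=2\int_0^1B\Big(\frac x\theta\Big)N\Big(\frac x\theta\Big)\frac{\kappa(d\theta)}\theta .
\end{equation}
In the adder model, division occurs at rate $g(x)B(a)$, where $a$ is the size gained since birth, and
\begin{equation}\label{adder}
\begin{split}
&\lambda N+\partial_x(gN)+\partial_a(gN)+g(x)B(a)N=0,\qquad 0<a<x,\\
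&g(x)N(0,x)=2\int_0^1\int_0^\infty g\Big(\frac x\theta\Big)B(a)N\Big(a,\frac x\theta\Big)\,da\,\frac{\kappa(d\theta)}\theta .
\end{split}
\end{equation}
With $g$ and $B$ known, and given an $n$-sample from $N$, the problem is to test
\[
H_0:\ \kappa=\delta_{1/2}\qquad\text{against}\qquad H_1:\ \kappa\neq\delta_{1/2}.
\]

This problem was posed by \citet{HNPRT}. They use the injectivity of $\kappa\mapsto N_\kappa$ to rewrite $H_0$ as $N=N_0$, and apply the test of \citet{FL}. Their Theorem~1, taken from the latter paper, concerns dimension one. Over bounded densities in a Besov body of smoothness $s$, it bounds the separation rate in $L^2$ by a multiple of
\begin{equation}\label{old}
\Big(\frac{\sqrt{\log\log n}}n\Big)^{2s/(4s+1)}.
\end{equation}
This is the optimal adaptive rate when every density of the Besov body is an alternative \citep{Ingster}. However, most of these densities solve neither \eqref{mitosis} nor \eqref{adder}.

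Our purpose is to find the optimal rate against the alternatives that the models do produce. We take
\begin{equation}\label{powers}
g(x)=rx^\gamma,\quad B(x)=Rx^\eta,\quad r,R>0,\quad\gamma,\eta\ge0,\qquad
q=\begin{cases}\eta+1-\gamma&\text{(mitosis)},\\ \eta+1&\text{(adder)},\end{cases}
\end{equation}
under the usual condition $q>0$. Let $\cP$ be the set of symmetric probability measures on $(0,1)$, let $v(\kappa)=\int(\theta-\frac12)^2\kappa(d\theta)$, and let $\cP(\bar v)=\{\kappa\in\cP:v(\kappa)\le\bar v\}$. We work with the class of kernels
\begin{equation}\label{class}
\cK=\begin{cases}\cP&\text{if }\gamma\le1\text{ or }q>1,\\
\cP(\bar v),\text{ for any fixed }\bar v\in[1/8,1/4),&\text{otherwise.}\end{cases}
\end{equation}
The first line contains all the rates that \citet{HNPRT} simulate or fit to data.

Theorem~\ref{th:rate} shows that, over $\cK$ and for bounded densities, \eqref{old} can be replaced by $n^{-1/2}$ with no smoothness assumption, and that no test has a better rate. It applies to the mitosis model, to the two-dimensional adder model, and to the adder model observed through sizes only. The same rate holds for separation in $L^1$ or in $v(\kappa)$, without the boundedness condition. For $v(\kappa)$, Theorem~\ref{th:sharp} gives the exact asymptotic constant. Both theorems rest on a quantitative form of injectivity at $\delta_{1/2}$: if $F_\kappa$ is the distribution function of the size, then
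\[
c\,v(\kappa)\le\|F_\kappa-F_0\|_\infty\le\|N_\kappa-N_0\|_1\le C\,v(\kappa),\qquad\kappa\in\cK .
\]

Tests of fit based on empirical size distributions were considered for structured populations by \citet{Fitz}. The kernel has been estimated by deconvolution for constant rates by \citet{HPRT}, and a deterministic asymmetry has been fitted to lineage data by \citet{Genthon}. We know of no separation bound for the present problem other than \eqref{old}. The role of the variance is familiar from tests of homogeneity in mixtures, see \citet{LMM}, \citet{GKV} and \citet{KWB}. The density is there linear in the mixing law, whereas here both $N$ and $\lambda$ depend on $\kappa$ through an eigenvalue problem. The form of our constant is that of the power bound of \citet{Rieder} for convex tangent cones. His bound concerns differentiable paths, so we have to identify the cone and to prove uniformity over $\cK$. On the analytic side, we borrow the reduction to birth sizes from \citet{GM}, moment identities of the kind found in \citet{Perthame} and \citet{DG}, and the idea of complex dilations from \citet{AC}.

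Section~\ref{sec:models} puts the two models in a common form. Section~\ref{sec:reform} compares $N_\kappa-N_0$ with $v(\kappa)$. The tests and the two theorems are in Section~\ref{sec:tests}, and the eigenvalue problem is solved in Appendix~\ref{app}.

\section{Stationary populations of dividing cells}\label{sec:models}

\subsection{A common form for the mitosis and adder models}

For a cell born at size $s$, the division hazard per unit of size at size $y>s$ is
\[
h(s,y)=\tfrac Rr\,y^{q-1}\quad\text{(mitosis)},\qquad h(s,y)=R(y-s)^{q-1}\quad\text{(adder)}.
\]
For $\lambda\ge0$, set
\[
H(s,y)=\int_s^yh(s,u)\,du,\qquad\tau(s,y)=\int_s^y\frac{du}{g(u)},\qquad
k_\lambda(s,y)=h\,e^{-H-\lambda\tau}\,\ind_{s<y}.
\]
The size at division $Y_s$ has density $k_0(s,\cdot)$ and can be written $Y_s=(s^\nu+W)^{1/\nu}$. In the mitosis model, $\nu=q$ and $W$ is exponential. In the adder model, $\nu=1$ and $\Prb(W>a)=e^{-Ra^q/q}$. We shall use the operators
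\begin{gather*}
K_\theta f(s)=\theta^{-1}f(s/\theta),\qquad K_\kappa=\int K_\theta\,\kappa(d\theta),\\
T_\lambda f(y)=\int f(s)k_\lambda(s,y)\,ds,\qquad
S_\lambda f(s,x)=\frac{2\lambda f(s)}{g(x)}e^{-H(s,x)-\lambda\tau(s,x)}\ind_{s<x}.
\end{gather*}

A \emph{stationary state} for $\kappa$ is a number $\lambda>0$ and a probability density $p$ with finite mean such that
\begin{equation}\label{state}
p=2T_\lambda b,\qquad b=K_\kappa p .
\end{equation}
Here $p$ and $b$ are the densities of the sizes at division and at birth. The joint density of birth size and current size is $J=S_\lambda b$, and the size density is $\bar N(x)=\int J(s,x)\,ds$. They have mass one because
\begin{equation}\label{mass}
\int_s^\infty\frac\lambda{g(x)}e^{-H-\lambda\tau}\,dx+\int_s^\infty k_\lambda(s,y)\,dy=1 .
\end{equation}
Equation \eqref{state} is \eqref{mitosis} or \eqref{adder} integrated along the characteristics, with no inflow at size zero, and we understand these equations in this sense. In the mitosis model, $N=\bar N$ and $BN=\lambda p$. In the adder model, $N(a,x)=J(x-a,x)$, so that $g(x)N(0,x)=2\lambda b(x)$ and $\int gBN\,da=\lambda p$. Note also that $\bar N\le2\lambda/g$.

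We treat three sampling schemes together. In the mitosis model, and in the adder model observed through sizes, an observation is $Z=x$, and we put $N_\kappa=\bar N_\kappa$ and $U=x$. In the fully observed adder model, it is $Z=(s,x)$ with $s=x-a$, and we put $N_\kappa=J_\kappa$ and $U=s$. In all cases,
\[
m=1+\gamma,\qquad\xi=1+U^{-m}\le1+s^{-m},\qquad[f]=\int_0^\infty|f(y)|\,y^{-m}dy .
\]
We write $\lambda_0,p_0,b_0,J_0,N_0$ for the objects attached to $\delta_{1/2}$.

\subsection{Existence and first estimates}

Fix $\bar v\in[1/8,1/4)$. The positive constants $c,C$ depend only on the model and on $\bar v$, and in Section~\ref{sec:tests} also on $\alpha,\beta,M$. Let $w(y)=\exp(c_0y^\nu)$ with $c_0>0$ small, and let $E=L^1(w(y)dy)$, with norm $\|\cdot\|$. Since $H(s,y)\ge c(y^\nu-s^\nu)-C$, we have for $s<y$
\begin{equation}\label{weight}
e^{-H(s,y)/2}\le C\frac{w(2s)}{w(2y)}\le C\frac{w(s)}{w(y)},\qquad h(s,y)\le Cy^{q-1},\qquad\int_s^\infty he^{-H/2}dy=2 .
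\end{equation}
Hence $T_\lambda:E\to E$ and $S_\lambda:E\to L^1(w(x)\,ds\,dx)$ are bounded, and holomorphic in $\operatorname{Re}\lambda>0$. Moreover,
\begin{equation}\label{Tsup}
y\,|T_\lambda f(y)|\le C\|f\|,\qquad\lambda\ge0 .
\end{equation}
For $\lambda,\lambda'\ge\lambda_->0$, differentiating the kernels gives
\begin{equation}\label{lip}
|(T_\lambda-T_{\lambda'})f|\le C|\lambda-\lambda'|\,T_0|f|,\qquad
|(S_\lambda-S_{\lambda'})f|\le C|\lambda-\lambda'|\,S_{\lambda_-/2}|f| .
\end{equation}
The $K_\theta$, $0<\theta\le1$, are contractions of $E$ and are strongly continuous in $\theta$. Finally,
\begin{equation}\label{kcont}
s\mapsto k_\lambda(s,\cdot)\ \text{ is continuous from $[0,\infty)$ to $E$},
\end{equation}
where $\tau(0,y)=\infty$ if $\gamma\ge1$. For $\lambda=0$ this follows from Scheff\'e's lemma, since $\|k_0(s,\cdot)\|=w(s)\E e^{c_0W}$. The case $\lambda>0$ follows by dominated convergence.

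Let $L_{\lambda,\kappa}=2T_\lambda K_\kappa$ and $L=L_{\lambda_0,\delta_{1/2}}$. The next proposition is proved in Appendix~\ref{app}.

\begin{proposition}\label{p:exist}
Every $\kappa\in\cP$ has a unique stationary state $(\lambda_\kappa,p_\kappa)$. The density $p_\kappa$ has moments of all orders and is bounded away from zero on compact subsets of $(0,\infty)$. If $c_0$ is small enough, the following hold.
\begin{enumerate}
\item[(i)] For $\kappa\in\cP(\bar v)$, we have $\|p_\kappa\|\le C$ and $0<\lambda_-\le\lambda_\kappa\le\lambda_+<\infty$, uniformly in $\kappa$.
\item[(ii)] For $\lambda>0$, $L_{\lambda,\kappa}$ is compact on $E$ and tends to $L_{\lambda,\delta_{1/2}}$ in norm as $v(\kappa)\to0$. The eigenvalue $1$ of $L$ is algebraically simple and has an adjoint eigenfunction $\varphi>0$ a.e.
\item[(iii)] For each $i\ge1$, uniformly over kernels supported in $[1/4,3/4]$, we have $p_\kappa(y)+b_\kappa(y)\le C_iy^i$ for $y\le1$, and $N_\kappa\le C_iU^i$ on $\{U\le1\}$. Also, $N_0$ is bounded and $\E_0\xi^2<\infty$.
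\end{enumerate}
\end{proposition}

Let $\psi$ be a polynomial or a $C^1$ function with compact support. Integrating $\partial_x(\psi e^{-H-\lambda\tau})$ over $x>s$, and then against $2\lambda b(s)\,ds$, gives
\begin{equation}\label{weak}
\int(\lambda\psi-g\psi')\bar N=\lambda\Big(2\int\psi b-\int\psi p\Big).
\end{equation}
The choices $\psi=x$ and $\psi=x^2$ yield
\begin{equation}\label{moments}
\lambda\int x\bar N=\int g\bar N,\qquad
\int(2xg-\lambda x^2)\bar N=\lambda\Big(\frac12-2v(\kappa)\Big)\int y^2p .
\end{equation}

\section{Reformulation of the test through the variance of the kernel}\label{sec:reform}

From now on, $k,T,S$ stand for $k_{\lambda_0},T_{\lambda_0},S_{\lambda_0}$, and $T',S'$ are the derivatives in $\lambda$ at $\lambda_0$. We write $v=v(\kappa)$ and $t=|\theta-\frac12|$. For $0<t<1/2$, define
\[
u_t=\frac{K_{1/2+t}\,p_0+K_{1/2-t}\,p_0-2K_{1/2}\,p_0}{2t^2}.
\]
A probability measure $\pi$ used as a subscript denotes an average in $t$, as in $u_\pi=\int u_t\,\pi(dt)$. For $\kappa\ne\delta_{1/2}$, let $\pi_\kappa$ be the law of $t$ under $v^{-1}t^2\kappa(d\theta)$. By symmetry,
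\begin{equation}\label{bdec}
b_\kappa-b_0=v\,u_{\pi_\kappa}+K_\kappa(p_\kappa-p_0).
\end{equation}
Conversely, if $\pi$ is carried by $[\eps,1/2)$ and $0<v\le\eps^2$, then
\begin{equation}\label{path}
\kappa_{\pi,v}=\delta_{1/2}+v\int\frac{\delta_{1/2+t}+\delta_{1/2-t}-2\delta_{1/2}}{2t^2}\,\pi(dt)
\end{equation}
belongs to $\cP$, has variance $v$, and satisfies $\pi_{\kappa_{\pi,v}}=\pi$.

\subsection{Regularity of the stationary solution under $H_0$}

The density $p_0$ is very small near $0$ and near infinity, so the lower bounds require a comparison of $u_t$ with $p_0$ itself. Set
\[
\chi=\sqrt{p_0/w},\qquad\bar k=2h\,e^{-\frac34(H+\lambda_0\tau)}\ind_{s<y},\qquad
\bar Lf(y)=4\int f(2s)\,\bar k(s,y)\,ds .
\]
The operator $L$ is given by the same formula with $k$ in place of $\bar k$. We have $k\le\bar k$ and $\tau k\le C\bar k$.

\begin{proposition}\label{p:null}
\begin{enumerate}
\item[(i)] We have $\bar L\chi\le C\chi$. If $f\in E$ satisfies $|f|\le\bar L|f|+A\chi$ with $A\ge0$, then $|f|\le C(A+\|f\|)\chi$. In particular, $p_0\le C\chi$.
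\item[(ii)] The map $t\mapsto u_t$ extends to a bounded continuous map from $[0,1/2)$ to $E$. There is $t_0\in(0,1/4]$ such that $|u_t(s)|\le C\chi(2s)$ for $t\le t_0$. Moreover, $s|u_t(s)|\le C$ for all $t$, and $[u_t]\le C$ for $t\le1/4$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By \eqref{weight},
\begin{equation}\label{Lbar}
|\bar Lf(y)|\le C\|f\|\,y^{q-1}/w(2y).
\end{equation}
Thus $p_0=Lp_0\le Cy^{q-1}/w(2y)$. It follows that $\chi\in E$ and that $y\chi(y)$ is bounded. Also $[\chi]<\infty$, by Proposition~\ref{p:exist}(iii). Since $\bar k\le2(k\,he^{-H/2})^{1/2}$, the Cauchy--Schwarz inequality gives
\[
\bar L\chi(y)\le8\Big(\int_0^yp_0(2s)k\,ds\Big)^{1/2}\Big(\int_0^y\frac{he^{-H/2}}{w(2s)}\,ds\Big)^{1/2}
\le C\chi(y)\Big(\frac{y^qw(y)}{w(2y)}\Big)^{1/2}.
\]
The last factor is bounded and tends to zero at $0$ and at $\infty$. By this and \eqref{Lbar}, there is a compact interval $\Gamma\subset(0,\infty)$ such that $Q=\ind_{\Gamma^c}\bar L$ satisfies $Q\chi\le\chi/2$ and has norm at most $1/2$ on $E$. On $\Gamma$, the function $\chi$ is bounded below, so that $\bar L|f|\le C\|f\|\chi$ there. Hence $|f|\le Q|f|+A'\chi$ with $A'=A+C\|f\|$. Iterating gives $|f|\le Q^j|f|+2A'\chi$, and $Q^j|f|\to0$ in $E$.

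(ii) For real $z$ near $0$, let $p^z(y)=e^zp_0(e^zy)$. It belongs to $E$ by the above bound on $p_0$. The functions $h,H,\tau$ are homogeneous of degrees $q-1$, $q$ and $1-\gamma$. Therefore $p^z=L^zp^z$, where $L^z$ is obtained from $L$ by replacing $k$ with
\[
k^z=e^{qz}h\exp\big(-e^{qz}H-\lambda_0e^{(1-\gamma)z}\tau\big)\ind_{s<y}.
\]
For complex $z$ near $0$ we have $|k^z|\le\bar k$, so $(L^z)$ is a holomorphic family of bounded operators on $E$.

We apply the perturbation theorem for an isolated simple eigenvalue \citep[Section VII.1.3]{Kato}. For small $z$, the operator $L^z$ has a single eigenvalue near $1$. This eigenvalue is simple and holomorphic in $z$, and has a holomorphic eigenvector of integral one. For real $z$ they must be $1$ and $p^z$. The eigenvalue is therefore identically $1$, and $z\mapsto p^z\in E$ extends holomorphically, with $|p^z|\le\bar L|p^z|$.

By (i), $|p^z|\le C\chi$ on a disc $|z|\le z_1$. By Cauchy's formula, the $j$th Taylor coefficient of $p^z$ is bounded by $Cz_1^{-j}\chi$. Thus $z\mapsto p^z$ is analytic near $0$ for the norm $\|f/\chi\|_\infty$. Since $K_\theta p_0=K_{1/2}\,p^{-\log(2\theta)}$, Taylor's formula at $\theta=1/2$ shows that $u_t$ has a limit at $t=0$ and that $|u_t(s)|\le C\chi(2s)$ for $t\le t_0$. The other bounds follow from the properties of $\chi$ when $t\le t_0$. When $t>t_0$, they follow from the definition of $u_t$, because $\|p_0\|$, $\sup yp_0(y)$ and $[p_0]$ are finite.
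\end{proof}

\subsection{Expansion around $H_0$}

Consider on $E\times\R$ the operator
\[
\cA(f,l)=\Big(f-Lf-2l\,T'b_0,\ \int f\Big).
\]
It is a compact perturbation of the identity. If $\cA(f,l)=0$, integration against $\varphi$ gives $l=0$, because $T'b_0<0$. Then $f$ is a multiple of $p_0$ with zero integral, so $f=0$. Hence $\cA$ is invertible. Define
\[
(\dot p_t,\dot\lambda_t)=\cA^{-1}(2Tu_t,0),\qquad\dot b_t=u_t+K_{1/2}\,\dot p_t,\qquad
\dot J_t=S\dot b_t+\dot\lambda_tS'b_0 .
\]
Let $\dot N_t$ be $\dot J_t$ or its integral in $s$, according to the sampling scheme. By \eqref{kcont}, $TK_\theta p_0=\int p_0(y)k(\theta y,\cdot)\,dy$ is continuous in $\theta\in[0,1]$. Hence $t\mapsto(\dot p_t,\dot\lambda_t)$ extends continuously to $[0,1/2]$, and $t\mapsto\dot N_t$ is bounded and continuous from $[0,1/2)$ to $L^1$.

\begin{proposition}\label{p:expand}
For $\kappa\in\cP(\bar v)$,
\begin{equation}\label{Ov}
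|\lambda_\kappa-\lambda_0|+\|p_\kappa-p_0\|+\|b_\kappa-b_0\|+\|\bar N_\kappa-\bar N_0\|+\|N_\kappa-N_0\|_1\le Cv .
\end{equation}
As $v\to0$, uniformly in $\kappa$,
\begin{equation}\label{expansion}
b_\kappa=b_0+v\,\dot b_{\pi_\kappa}+o(v),\qquad N_\kappa=N_0+v\,\dot N_{\pi_\kappa}+o(v)\qquad\text{in }L^1 .
\end{equation}
Moreover, $t\mapsto\dot N_t/N_0$ is continuous from $[0,t_0]$ to $L^2(N_0)$.
\end{proposition}

\begin{proof}
Put $f=p_\kappa-p_0$, $l=\lambda_\kappa-\lambda_0$ and $\pi=\pi_\kappa$. Along any sequence with $v\to0$, Proposition~\ref{p:exist} provides a subsequence on which $\lambda_\kappa$ converges and $L_{\lambda_\kappa,\kappa}$ converges in norm to a compact operator. Along a further subsequence, $p_\kappa=L_{\lambda_\kappa,\kappa}p_\kappa$ converges in $E$. The limit is a stationary state for $\delta_{1/2}$. By uniqueness, $(f,l)\to0$ as $v\to0$.

By \eqref{state} and \eqref{bdec},
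\[
f=L_{\lambda_\kappa,\kappa}f+2vT_{\lambda_\kappa}u_\pi+2(T_{\lambda_\kappa}-T)b_0,
\]
so that $\cA(f,l)=(2vTu_\pi,0)+o(\|f\|+|l|+v)$. Inverting $\cA$ gives $(f,l)=v(\dot p_\pi,\dot\lambda_\pi)+o(v)$. The $\dot p_\pi$ lie in a fixed compact subset of $E$, on which $K_\kappa\to K_{1/2}$ uniformly. Now \eqref{bdec} and $J_\kappa=S_{\lambda_\kappa}b_\kappa$ give \eqref{expansion}, and also \eqref{Ov} for small $v$. For $v$ bounded away from zero, \eqref{Ov} follows from Proposition~\ref{p:exist}(i).

Let $t\le t_0$. We have $\dot p_t=L\dot p_t+2Tu_t+2\dot\lambda_tT'b_0$. By Proposition~\ref{p:null}, the last two terms are bounded by $C\bar L\chi\le C\chi$, and so $|\dot p_t|\le C\chi$. Consequently,
\[
\frac{|\dot J_t|}{J_0}=\Big|\frac{\dot b_t(s)}{b_0(s)}+\dot\lambda_t\Big(\frac1{\lambda_0}-\tau(s,x)\Big)\Big|
\le\Xi:=C\Big(\frac{\chi(2s)}{b_0(s)}+1+\tau(s,x)\Big).
\]
The function $\Xi$ is in $L^2(J_0)$, since $\chi(2s)^2/b_0(s)=1/(2w(2s))$ and $\int(1+\tau^2)J_0\,dx\le Cb_0(s)$. Thus $|\dot N_t|/N_0\le\E_0[\Xi\mid Z]\in L^2(N_0)$. The last assertion follows from continuity in $L^1$ and dominated convergence.
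\end{proof}

Very unequal divisions create very small cells, which can weigh much more in $L^2$ than in $L^1$. The next proposition bounds this effect and shows that a deficit of small cells is always of order $v$.

\begin{proposition}\label{p:point}
For $\kappa\in\cP(\bar v)$,
\begin{equation}\label{point}
|N_\kappa-N_0|\le Cv\,\xi,\qquad\int(N_0-N_\kappa)_+\,\xi\le Cv .
\end{equation}
Moreover, $[(\dot b_t)_-]\le C$ for $0\le t<1/2$.
\end{proposition}

\begin{proof}
By \eqref{Tsup}, \eqref{lip} and \eqref{Ov}, we have $y|p_\kappa-p_0|(y)\le Cv$. Then \eqref{bdec} and Proposition~\ref{p:null} give $s|b_\kappa-b_0|(s)\le Cv$. By \eqref{lip},
\[
|J_\kappa-J_0|(s,x)\le C\big(|b_\kappa-b_0|+vb_0\big)(s)\,x^{-\gamma}\,\ind_{s<x}.
\]
The right-hand side is at most $Cvs^{-m}$, and its integral in $s$ is at most $Cvx^{-\gamma}$. This proves the first inequality.

Let $D=(b_0-b_\kappa)_+$, so that $[D]\le[b_0]<\infty$. Let $\kappa'$ be the restriction of $\kappa$ to $[1/4,3/4]$. Since $b_\kappa\ge K_{\kappa'}p_\kappa$,
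\[
D\le|b_0-K_{\kappa'}p_0|+K_{\kappa'}(p_0-p_\kappa)_+,\qquad(p_0-p_\kappa)_+\le2T_0D+Cv\,T_0b_0 .
\]
We have $b_0-K_{\kappa'}p_0=\kappa(t>\frac14)\,b_0-\int t^2u_t\,d\kappa'$ and $\kappa(t>\frac14)\le16v$, whence $[b_0-K_{\kappa'}p_0]\le Cv$. Next, $[K_{\kappa'}f]\le4^m[f]$. Finally, for each $\eps>0$,
\[
\E Y_s^{-m}=s^{-m}\,\E(1+W/s^\nu)^{-m/\nu}\le\eps s^{-m}+C_\eps .
\]
These bounds give $[D]\le Cv+2\cdot4^m(\eps[D]+C_\eps\|D\|_1)$. With $\eps=4^{-m-1}$ and \eqref{Ov}, we obtain $[D]\le Cv$.

The second inequality in \eqref{point} follows on integrating $(J_0-J_\kappa)_+\le S_{\lambda_\kappa}D+CvS_{\lambda_-/2}b_0$ against $1+s^{-m}$, using \eqref{mass}. For the last assertion, divide $[D]\le Cv$ by $v$ along the kernels $\kappa_{\delta_t,v}$, and use \eqref{expansion} and Fatou's lemma. The case $t=0$ follows by letting $t\to0$.
\end{proof}

\subsection{Quantitative injectivity}

\begin{proposition}\label{p:inj}
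For every $\kappa\in\cK$,
\[
c\,v(\kappa)\le\|F_\kappa-F_0\|_\infty\le\|N_\kappa-N_0\|_1\le C\,v(\kappa).
\]
\end{proposition}

\begin{proof}
The middle inequality is immediate. The last one follows from \eqref{Ov} when $v\le\bar v$, and from $\|N_\kappa-N_0\|_1\le2$ otherwise. We prove the first by contradiction, indexing by $j$ the objects attached to a sequence $(\kappa_j)$.

\medskip\noindent\textbf{Kernels in $\cP(\bar v)$, for any $\bar v<1/4$.}
Suppose that $\|F_j-F_0\|_\infty/v_j\to0$. Integration by parts gives
\begin{equation}\label{small}
v_j^{-1}\int\psi\,(\bar N_j-\bar N_0)\to0
\end{equation}
for $\psi\in C^1_c([0,\infty))$. By the weighted bound \eqref{Ov}, this extends to continuous $\psi$ of polynomial growth. The first identity in \eqref{moments} then gives $\lambda_j-\lambda_0=o(v_j)$.

Along a subsequence, $(b_j-b_0)/v_j$ converges vaguely on $[0,\infty)$ to a finite signed measure $\mu$. For $\psi\in C_c((0,\infty))$, the functions $s\mapsto\int_s^\infty\psi e^{-H-\lambda_0\tau}dx/g$ and $s\mapsto\int\psi k\,dy$ are continuous on $[0,\infty)$ and have bounded support. We may therefore pass to the limit in \eqref{small} and in \eqref{state}:
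\begin{gather}
\int_{[0,x)}e^{-H(s,x)-\lambda_0\tau(s,x)}\mu(ds)=0\quad\text{for a.e. }x,\label{volterra}\\
v_j^{-1}\int\psi\,(p_j-p_0)\to2\iint\psi(y)k(s,y)\,\mu(ds)\,dy.\label{plimit}
\end{gather}
We claim that the limit in \eqref{plimit} is zero. In the mitosis model this follows from \eqref{volterra}, because $h$ does not depend on $s$. In the adder model, let $\tilde\mu(ds)=e^{-\lambda_0\tau(s,1)}\mu(ds)$. Then \eqref{volterra} says that $\tilde\mu$ equals its convolution with the law of $W$. Hence $|\tilde\mu|([0,x))\le\Prb(W<x)\,|\tilde\mu|([0,x))$ for all $x$. So $\tilde\mu=0$, and the claim follows.

By \eqref{Ov} again, $\int y^2(p_j-p_0)=o(v_j)$. Subtracting the second identity in \eqref{moments} for $\delta_{1/2}$ from that for $\kappa_j$ leaves $2v_j\lambda_j\int y^2p_j=o(v_j)$. This is impossible, since $\lambda_j\int y^2p_j\to\lambda_0\int y^2p_0>0$.

\medskip\noindent\textbf{Kernels with variance close to $1/4$.}
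Let $\gamma\le1$ or $q>1$. It remains to exclude a sequence with $v_j\to1/4$ and $\|F_j-F_0\|_\infty\to0$. Since $\bar N_j\le2\lambda_j/g$, we may assume that $\lambda_j\to\lambda_*\in(0,\infty]$. Write $m_i=\int x^i\bar N_j$. Weak convergence gives $\liminf m_1\ge\int x\bar N_0>0$. If $\gamma\le1$, then \eqref{moments} and Jensen's inequality give $\lambda_j\le rm_1^{\gamma-1}$, so $\lambda_*<\infty$. There are three cases.

\smallskip\noindent\emph{Case 1: $\gamma<1$.}
For an integer $i\ge1$, \eqref{weak} gives
\[
\lambda_jm_i\le ir\,m_{i-1+\gamma}\le ir\,m_i^{1-(1-\gamma)/i}.
\]
All moments of $\bar N_j$ are thus bounded, so they converge to those of $\bar N_0$, and $\lambda_*=\lambda_0$ by \eqref{moments}. Moreover, $\lambda_jp_j(y)=\int hgJ_j\,ds\le Cy^{q-1+\gamma}\bar N_j(y)$, so $\int y^2p_j$ is bounded. In the limit, \eqref{moments} yields $\int(2xg-\lambda_0x^2)\bar N_0=0$. This contradicts \eqref{moments} for $\delta_{1/2}$.

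\smallskip\noindent\emph{Case 2: $\gamma\ge1$ and $\lambda_*<\infty$.}
Let $0\le\psi\in C^1_c((0,\infty))$. Keeping only the larger daughter, we get
\[
2\int\psi b_j-\int\psi p_j\ge-\sup_y|y\psi'(y)|\int\big|\log\max(\theta,1-\theta)\big|\,\kappa_j(d\theta),
\]
and the right-hand side tends to zero. By \eqref{weak}, $(g\bar N_0)'+\lambda_*\bar N_0\ge0$ in the sense of distributions. So $g(x)\bar N_0(x)e^{\lambda_*\tau(1,x)}$ is nondecreasing. As $\tau(1,x)\le r^{-1}\log x$ for $x\ge1$, the density $\bar N_0$ is bounded below at infinity by a power of $x$. This contradicts $\bar N_0\in E$.

\smallskip\noindent\emph{Case 3: $\lambda_*=\infty$.}
Then $\gamma>1$, and hence $q>1$. Let $V_\lambda(s)=\int_s^\infty e^{-H-\lambda\tau}dx\le\E(Y_s-s)$. By \eqref{moments}, $m_1=2\int b_jV_{\lambda_j}$. By Dini's theorem, $V_{\lambda_j}\to0$ uniformly on each $[0,A]$. By \eqref{mass}, $2\int_A^\infty b_j\le1+\int_A^\infty\bar N_j$. Letting $j\to\infty$ and then $A\to\infty$, we find
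\[
\int x\bar N_0\le\lim_{s\to\infty}\E(Y_s-s).
\]
In the mitosis model this limit is zero, which is absurd. In the adder model it equals $\E W$. Under the probability density $\Prb(W>a)/\E W$, the strictly increasing function $B(a)$ and the strictly decreasing function $e^{-\lambda_0\tau(s,s+a)}$ have negative covariance. This reads $V_{\lambda_0}(s)>\E W\int k(s,y)\,dy$. Integrating against $2b_0$ gives $\int x\bar N_0>\E W$, a contradiction.
\end{proof}

\section{Testing procedures and separation rates}\label{sec:tests}

Let $Z_1,\dots,Z_n$ be independent with density $N_\kappa$, and let $\hat F_n$ be the empirical distribution function of the sizes. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and $M>\|N_0\|_\infty$. We measure the distance to $H_0$ by $v(\kappa)$, or by one of
\[
d_1(\kappa)=\|N_\kappa-N_0\|_1,\qquad d_2(\kappa)=\|N_\kappa-N_0\|_2\,\ind_{\{\|N_\kappa\|_\infty\le M\}},
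\]
with $d_2=0$ when the indicator vanishes. The indicator restricts the alternative to densities bounded by $M$, as in Theorem~1 of \citet{HNPRT}. The separation rate of a test $\phi$ is
\[
\rho_n(\phi,d)=\inf\big\{\rho>0:\ \forall\kappa\in\cK,\ d(\kappa)\ge\rho\Rightarrow\Prb_\kappa(\phi=1)\ge1-\beta\big\},
\]
and $\rho_n^*(d)$ is its infimum over all tests of level $\alpha$.

Our procedure combines the Kolmogorov--Smirnov test with a test for an excess of small cells. With $\xi_n=\min(\xi,\sqrt n)$, let $\phi=\max(\phi_1,\phi_2)$, where
\[
\phi_1=\ind\Big\{\|\hat F_n-F_0\|_\infty>\sqrt{\frac{\log(4/\alpha)}{2n}}\Big\},\qquad
\phi_2=\ind\Big\{\frac1n\sum_{i=1}^n\xi_n(Z_i)-\E_0\xi_n>\sqrt{\frac{2\,\E_0\xi^2}{\alpha n}}\Big\}.
\]
It does not depend on $\beta$, $M$ or $\bar v$.

\begin{theorem}\label{th:rate}
Consider any of the three sampling schemes, with known rates \eqref{powers}, $q>0$, and the class $\cK$ of \eqref{class}. The test $\phi$ has level $\alpha$. There are $c,C>0$ such that, for $d\in\{v,d_1,d_2\}$,
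\[
\rho_n(\phi,d)\le\frac C{\sqrt n}\quad\text{for all }n\ge1,\qquad\qquad
\rho_n^*(d)\ge\frac c{\sqrt n}\quad\text{for all large }n .
\]
\end{theorem}

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Define
\[
I(\pi)=\int\frac{\dot N_\pi^2}{N_0}\in[0,\infty],\qquad\cI=\inf_\pi I(\pi),
\]
where the infimum is over the probability measures on $[0,1/2)$.

\begin{theorem}\label{th:sharp}
Under the assumptions of Theorem~\ref{th:rate}, we have $0<\cI<\infty$ and
\[
\lim_{n\to\infty}\sqrt n\,\rho_n^*(v)=\frac{z_\alpha+z_\beta}{\sqrt{\cI}} .
\]
\end{theorem}

Before the proofs, we compare these results with \eqref{old}.
\begin{enumerate}
\item The exponent $2s/(4s+1)$ is smaller than $1/2$ for every $s$. Theorem~\ref{th:rate} therefore gains a power of $n$, and it removes the Besov condition. This is consistent with the lower bound of \citet{Ingster}, which allows arbitrary perturbations of $N_0$.
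\item In the mitosis model with $g=1$ and $B=R$, we have $\lambda_\kappa=R$ and $N_\kappa\le2R$. The bound $M$ is then no restriction once $M>2R$, and the rate $n^{-1/2}$ in $L^2$ holds over all of $\cP$.
\item In the adder model, recording the increments can improve the constant but not the rate. Also, $v(\kappa)$ is the squared quadratic Wasserstein distance from $\kappa$ to $\delta_{1/2}$, so the minimax rate for that distance is $n^{-1/4}$.
\end{enumerate}

\subsection{Upper bounds}

\begin{proof}[Proof of the level and of the upper bounds in Theorem~\ref{th:rate}]
We use the inequality $\Prb_\kappa(\|\hat F_n-F_\kappa\|_\infty>\eps)\le2e^{-2n\eps^2}$ of \citet{Massart}. It shows that $\phi_1$ has level $\alpha/2$. By Chebyshev's inequality, so does $\phi_2$. Massart's inequality and Proposition~\ref{p:inj} also provide a constant $A$ such that $\phi_1$ has power at least $1-\beta$ whenever $v\ge A/\sqrt n$. Since $d_1\le Cv$, this settles the cases $d=v$ and $d=d_1$.

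As $d_2^2\le2M$, it suffices to treat $d_2$ for $n\ge8A^2$. Let $\|N_\kappa\|_\infty\le M$ and $v<A/\sqrt n$. Increasing the lower bound on $n$ if necessary, we have $v\le\bar v$, so Proposition~\ref{p:point} applies. Put $\Delta=N_\kappa-N_0$ and $Q=\sqrt n\int|\Delta|\,\xi_n$. The first inequality in \eqref{point} gives
\[
|\Delta|\le\min\big(M,\,CA\xi/\sqrt n\big)\le C\xi_n/\sqrt n,\qquad\text{so that}\qquad n\|\Delta\|_2^2\le CQ .
\]
The second inequality in \eqref{point} and the bound $\xi_n\le\sqrt n$ give
\[
\sqrt n\,(\E_\kappa\xi_n-\E_0\xi_n)\ge Q-2\sqrt n\int\Delta_-\,\xi\ge Q-C,\qquad
\operatorname{Var}_\kappa\xi_n\le\E_0\xi^2+Q .
\]
For large $Q$, Chebyshev's inequality yields $\Prb_\kappa(\phi_2=0)\le(C+Q)/(Q-C)^2$. This is at most $\beta$ as soon as $n\|\Delta\|_2^2$ exceeds a constant.
\end{proof}

\subsection{Lower bounds}

\begin{proposition}\label{p:lower}
Let $\pi$ be carried by $[\eps,1/2)$ for some $\eps>0$, with $I(\pi)<\infty$. Let $\rho>0$ and $\kappa_n=\kappa_{\pi,\rho/\sqrt n}$. Every sequence of tests $(\phi_n)$ of level $\alpha$ satisfies
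\[
\limsup_n\Prb_{\kappa_n}(\phi_n=1)\le\Phi\big(\rho\sqrt{I(\pi)}-z_\alpha\big).
\]
\end{proposition}

\begin{proof}
Along \eqref{path}, $K_{\kappa_{\pi,v}}=K_{1/2}+vK'$ for a bounded operator $K'$. The map
\[
(p,\lambda,v)\mapsto\Big(p-2T_\lambda(K_{1/2}+vK')p,\ \int p-1\Big)
\]
is analytic near $(p_0,\lambda_0,0)$, and its derivative in $(p,\lambda)$ at that point is $\cA$. By the implicit function theorem, its zeros near that point form an analytic curve. By \eqref{Ov}, this curve gives the stationary states for small $v\ge0$. Writing $N_v$ for the corresponding density, we get $N_v=\tilde N_v+O(v^3)$ in $L^1$, where $\tilde N_v=N_0+v\dot N_\pi+v^2\ddot N$ and $\ddot N\in L^1$.

It follows that $\|\sqrt{N_v}-\sqrt{(\tilde N_v)_+}\|_2^2=O(v^3)$. Since $N_0>0$, the quotient $(\sqrt{(\tilde N_v)_+}-\sqrt{N_0})/v$ converges a.e. to $\dot N_\pi/(2\sqrt{N_0})$. It is dominated by $|\dot N_\pi|/\sqrt{N_0}+|\ddot N|^{1/2}\in L^2$. The path is thus differentiable in quadratic mean, with Fisher information $I(\pi)$.

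For such a path, the log-likelihood ratio at $v=\rho/\sqrt n$ converges under $H_0$ to a normal law with mean $-\rho^2I(\pi)/2$ and variance $\rho^2I(\pi)$. The stated bound is then the limiting power of the Neyman--Pearson test; see \citet[Lemma 25.14 and Chapter 15]{vdV}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{th:rate} and~\ref{th:sharp}]
By Proposition~\ref{p:expand}, $I(\delta_{t_0})<\infty$, so $\cI<\infty$. By the same proposition, moving the mass that $\pi$ gives to $[0,\eps]$ to the point $\eps$ changes $\dot N_\pi/N_0$ by $o(1)$ in $L^2(N_0)$ as $\eps\to0$. In the definition of $\cI$, we may therefore keep only the measures carried by some $[\eps,1/2)$. For these, \eqref{expansion} and Proposition~\ref{p:inj}, applied along \eqref{path}, give $\int\dot N_\pi=0$ and $I(\pi)\ge\|\dot N_\pi\|_1^2\ge c^2$. Hence $\cI>0$.

If $0<\rho<(z_\alpha+z_\beta)/\sqrt{\cI}$, choose such a $\pi$ with $\rho\sqrt{I(\pi)}<z_\alpha+z_\beta$. By Proposition~\ref{p:lower}, for large $n$ no test of level $\alpha$ has power $1-\beta$ at $\kappa_n$. Thus $\rho_n^*(v)\ge\rho/\sqrt n$.

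For $d_1$ and $d_2$, take $\pi=\delta_{t_0}$ and $\rho$ small enough for the same conclusion to hold. The $\kappa_n$ are supported in $[1/4,3/4]$. Proposition~\ref{p:exist}(iii) for small $U$, and \eqref{point} elsewhere, show that $\|N_{\kappa_n}-N_0\|_\infty\to0$. So $\|N_{\kappa_n}\|_\infty\le M$ for large $n$. By \eqref{expansion} and Fatou's lemma, $\liminf\sqrt n\,d_i(\kappa_n)\ge\rho\|\dot N_{t_0}\|_i>0$ for $i=1,2$.
\end{proof}

\subsection{Attaining the exact constant}

We need one statistic that responds to all values of $t$. Let $\mathcal C$ be the space of bounded continuous functions on the closure of the sample space, and let $G_f(t)=\int f\dot N_t$.

\begin{proposition}\label{p:dual}
For each $I'\in(0,\cI)$, there is $f\in\mathcal C$ such that $\sigma^2=\operatorname{Var}_0f>0$ and $\inf_{0\le t<1/2}G_f(t)>\sigma\sqrt{I'}$.
\end{proposition}

\begin{proof}
We first extend $G_f$ to $t=1/2$. Regard $f$ as a function of $(s,x)$. Then
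\[
G_f(t)=\int f^\flat\,\dot b_t+\dot\lambda_t\iint f\,S'b_0,\qquad
f^\flat(s)=2\int_0^\infty\lambda_0e^{-\lambda_0\vartheta-H(s,x_\vartheta(s))}f(s,x_\vartheta(s))\,d\vartheta .
\]
Here $x_\vartheta(s)$ solves $\tau(s,x)=\vartheta$, and the integrand is zero when there is no solution. As $s\to0$, $x_\vartheta(s)$ tends to $(r(1-\gamma)\vartheta)^{1/(1-\gamma)}$ if $\gamma<1$, and to $0$ if $\gamma\ge1$. So the bounded function $f^\flat$ has a limit $f^\flat(0)$.

Write $\dot b_t=(2t^2)^{-1}K_{1/2-t}\,p_0+\omega_t$. As $t\to1/2$, the function $\omega_t$ converges in $E$ to some $\omega$, and the first term concentrates at zero with mass tending to $2$. Hence $G_f$ extends continuously to $[0,1/2]$, with
\[
G_f(1/2)=2f^\flat(0)+\int f^\flat\omega+\dot\lambda_{1/2}\iint f\,S'b_0 .
\]
Proposition~\ref{p:point} and Fatou's lemma give $[\omega_-]\le C$.

For a probability measure $\pi$ on $[0,1/2]$, set $\Lambda(\pi,f)=2\int G_f\,d\pi-\E_0f^2$. This is continuous and affine in $\pi$ on a weakly compact convex set, and continuous and concave in $f$. The minimax theorem of \citet{Sion} gives
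\begin{equation}\label{sion}
\sup_{f\in\mathcal C}\min_\pi\Lambda(\pi,f)=\min_\pi\sup_{f\in\mathcal C}\Lambda(\pi,f).
\end{equation}
If $\pi(\{1/2\})=0$, then $\sup_f\Lambda(\pi,f)=I(\pi)$. Indeed, $2f\dot N_\pi-f^2N_0\le\dot N_\pi^2/N_0$. Conversely, each truncation of $\dot N_\pi/N_0$ is a bounded a.e.\ limit of elements of $\mathcal C$.

If $\pi(\{1/2\})>0$, take $f_j=\min(\xi,j)$. Then $0\le f_j^\flat\le2(1+s^{-m})$. The quantities $\E_0f_j^2$ and $\iint f_j|S'b_0|$ are bounded, by Proposition~\ref{p:exist}(iii) and \eqref{lip}. The bounds on $[(\dot b_t)_-]$ and $[\omega_-]$ give $G_{f_j}\ge-C$ on $[0,1/2]$ and $G_{f_j}(1/2)\ge2f_j^\flat(0)-C$. Since $m\ge1$, the function $\vartheta\mapsto x_\vartheta(0+)^{-m}$ is not integrable at zero, so $f_j^\flat(0)\to\infty$. Thus $\sup_f\Lambda(\pi,f)=\infty$.

Both sides of \eqref{sion} therefore equal $\cI$, and some $f$ satisfies $2\min G_f>I'+\E_0f^2\ge2\sigma\sqrt{I'}$. This $f$ is not constant, because $G_f(t_0)>0$ and $\int\dot N_{t_0}=0$. Hence $\sigma>0$.
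\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:sharp}]
Let $\rho>(z_\alpha+z_\beta)/\sqrt{\cI}$. Choose $I'<\cI$ and $z'>z_\alpha$ with $\rho\sqrt{I'}>z'+z_\beta$, and take $f$ from Proposition~\ref{p:dual}. Reject $H_0$ if
\[
\frac1{\sqrt n}\sum_{i=1}^n\big(f(Z_i)-\E_0f\big)>z'\sigma\qquad\text{or}\qquad\|\hat F_n-F_0\|_\infty>n^{-1/4}.
\]
Under $H_0$, the rejection probability tends to $1-\Phi(z')<\alpha$. By Proposition~\ref{p:inj} and Massart's inequality, the power tends to one uniformly over the $\kappa\in\cK$ with $v\ge Cn^{-1/4}$, for $C$ large.

Consider the kernels with $\rho/\sqrt n\le v\le Cn^{-1/4}$. Uniformly over them, \eqref{expansion} gives $\E_\kappa f-\E_0f\ge v\sigma\sqrt{I'}$ for large $n$, and $\operatorname{Var}_\kappa f\to\sigma^2$. As $f$ is bounded, the Berry--Esseen theorem shows that the power is at least $\Phi(\rho\sqrt{I'}-z')-o(1)$, uniformly. This exceeds $1-\beta$ for large $n$, so $\limsup\sqrt n\,\rho_n^*(v)\le\rho$.
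\end{proof}

\section{Conclusion}

For known power-law rates and kernels in $\cK$, the $L^1$ distance between $N_\kappa$ and $N_0$ is comparable to the variance of $\kappa$. Equal division can therefore be tested at the parametric rate, although the kernel is infinite-dimensional.

The results have some limits. The constants in Proposition~\ref{p:inj} come from compactness arguments and are not explicit, although the test $\phi$ does not use them. The information $\cI$ is given by a convex minimization problem that we do not solve in closed form. When $\gamma>1$ and $q\le1$, we claim no uniformity as $v(\kappa)\to1/4$. Finally, the case where $g$ and $B$ are estimated from the same sample is not covered.

\appendix
\section{Eigenvalue problem for the two models}\label{app}

For a fixed kernel, existence and uniqueness results under various assumptions are given by \citet{DG}, \citet{GM} and \citet[Appendix A]{HNPRT}. We give a full proof because we need bounds that are uniform in $\kappa$.

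\begin{proof}[Proof of Proposition~\ref{p:exist}]
Every $\kappa\in\cP$ belongs to some $\cP(\bar v)$, so let $\kappa\in\cP(\bar v)$. Choose $\eps\in(0,1/2)$ with $\varrho_0=\bar v/(\frac12-\eps)^2<1$. By Chebyshev's inequality and symmetry, each of $(0,\eps)$ and $(1-\eps,1)$ has $\kappa$-mass at most $\varrho_0/2$. Take $c_0$ small enough that $\varrho_0\E e^{c_0W}<\varrho$ for some $\varrho<1$. With $\theta\sim\kappa$ independent of $W$, the adjoint of $L_{\lambda,\kappa}$ is
\[
L^*_{\lambda,\kappa}\psi(y)=2\,\E\big[e^{-\lambda\tau(\theta y,Y_{\theta y})}\psi(Y_{\theta y})\big].
\]

\noindent\textbf{Exponential moments.}
We have $L^*_{\lambda,\kappa}w(y)\le\E e^{c_0W}\big(\varrho_0w(y)+2w((1-\eps)y)\big)$. Hence, uniformly in $\lambda$ and $\kappa$, $L^*_{\lambda,\kappa}w\le\varrho w$ for large $y$, and $L^*_{\lambda,\kappa}w\le\varrho w+C$ everywhere. A stationary state with $p\in E$ thus satisfies $\|p\|\le C/(1-\varrho)$.

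To see that $p\in E$ always holds, let $\psi(y)=(y-y^\zeta)_+$ with $(1-\nu)_+<\zeta<1$. This function is $1$-Lipschitz and is at most $y-y^\zeta+1$. Moreover, $\E(Y_s-s)\le C(1+s^{(1-\nu)_+})$. Therefore
\[
L^*_{\lambda,\kappa}\psi(y)\le y-2\,\E[\theta^\zeta]\,y^\zeta+o(y^\zeta)\le\psi(y)
\]
for large $y$, since $2\E\theta^\zeta>1$. Let $w_j=\min(w,j\psi)$, which is integrable against $p$ because $p$ has finite mean. For some $y_1>1$, the function $L^*_{\lambda,\kappa}w_j$ is at most $\min(\varrho w,j\psi)$ on $(y_1,\infty)$, and it is bounded on $(0,y_1]$ uniformly in $j$. Since $\int w_jp=\int(L^*_{\lambda,\kappa}w_j)p$,
\[
\sup_j\int_{y_1}^\infty\big(\min(w,j\psi)-\min(\varrho w,j\psi)\big)\,p<\infty .
\]
Fatou's lemma gives $p\in E$.

\medskip\noindent\textbf{Compactness.}
Write $L_{\lambda,\kappa}f=\int f(y)w(y)\ell(y)\,dy$, where $\ell(y)=2\int k_\lambda(\theta y,\cdot)\,\kappa(d\theta)/w(y)\in E$. We have $\|k_\lambda(\theta y,\cdot)\|\le Cw(\theta y)$. By \eqref{kcont} and dominated convergence, $\ell$ is continuous on $[0,\infty]$, with $\ell(\infty)=0$. Its range is compact, so $L_{\lambda,\kappa}$ is compact, with norm at most $\sup_y\|\ell(y)\|$. The map $(\theta,y)\mapsto k_\lambda(\theta y,\cdot)/w(y)$ is bounded, and it is uniformly continuous on $[1/4,3/4]\times[0,\infty]$. This gives the norm convergence in (ii).

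\medskip\noindent\textbf{Existence and uniqueness.}
The spectral radius of the compact operator $L_{\lambda,\kappa}$ is continuous in $\lambda>0$. By Dini's theorem applied to $\|\ell(y)\|$, it tends to $0$ as $\lambda\to\infty$. For $y\in\Gamma=[1/j,j]$,
\[
L^*_{\lambda,\kappa}\ind_\Gamma(y)\ge2\,\E\Big[e^{-\lambda\tau(\theta/j,\,j)}\ind\big\{j^{-\nu}\le W\le(1-\theta^\nu)j^\nu\big\}\Big].
\]
The right-hand side is at least $3/2$ if $j$ is large and then $\lambda$ is small. The spectral radius is then at least $3/2$. It therefore equals $1$ for some $\lambda_\kappa>0$.

The operator is irreducible: if $f\ge0$ is nonzero and $y_0$ is the infimum of its support, then $L_{\lambda,\kappa}f>0$ on $(y_0/2,\infty)$. For a compact, positive and irreducible operator, a positive spectral radius is an algebraically simple eigenvalue, with strictly positive direct and adjoint eigenfunctions \citep[Theorem V.5.2]{Schaefer}. This gives $p_\kappa$ and $\varphi_\kappa$, and completes (ii).

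Any stationary state $(\lambda,p)$ has $p\in E$, and so $\int\varphi_\kappa L_{\lambda,\kappa}p=\int\varphi_\kappa p=\int\varphi_\kappa L_{\lambda_\kappa,\kappa}p$. Strict monotonicity in $\lambda$ forces $\lambda=\lambda_\kappa$, and simplicity gives $p=p_\kappa$. The version $p_\kappa=2T_{\lambda_\kappa}b_\kappa$ is positive everywhere, and it is lower semicontinuous by Fatou's lemma. It is thus bounded away from zero on compact sets.

\medskip\noindent\textbf{Bounds on $\lambda_\kappa$.}
We have $\|b_\kappa\|\le C$ and
\[
\int_0^{\eps y}b_\kappa\le\frac{\varrho_0}2+\int_0^yp_\kappa\le\frac{\varrho_0}2+2\,\Prb(W\le y^\nu).
\]
Hence some compact interval $\Gamma\subset(0,\infty)$ satisfies $\inf_{\kappa\in\cP(\bar v)}\int_\Gamma b_\kappa>1/2$. Uniformly on $\Gamma$, the quantity $\E e^{-\lambda\tau(s,Y_s)}$ tends to $1$ as $\lambda\to0$, and to $0$ as $\lambda\to\infty$. By \eqref{state}, $\int b_\kappa(s)\,\E e^{-\lambda_\kappa\tau(s,Y_s)}ds=1/2$. So $\lambda_\kappa$ stays away from $0$ and $\infty$, which completes (i).

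\medskip\noindent\textbf{Behaviour at zero.}
If $\kappa$ is supported in $[1/4,3/4]$, then
\[
\int_0^yp_\kappa\le2\,\Prb(W\le y^\nu)\int_0^yb_\kappa\le2\,\Prb(W\le y^\nu)\int_0^{4y}p_\kappa .
\]
For each $i$, the factor in front is at most $4^{-i}$ for small $y$. Iteration gives $\int_0^yp_\kappa\le C_iy^i$. The pointwise bounds on $p_\kappa$ and $b_\kappa$ follow from $p_\kappa(y)\le Cy^{q-1}\int_0^{4y}p_\kappa$ and $b_\kappa=K_\kappa p_\kappa$. Those on $N_\kappa$ follow from
\[
J_\kappa(s,x)\le\frac{2\lambda_+b_\kappa(s)}{g(s)},\qquad\bar N_\kappa(x)\le\frac{2\lambda_+}{g(x)}\int_0^xb_\kappa .
\]
By \eqref{Tsup}, $sb_0(s)$ is bounded, so the same inequalities show that $N_0$ is bounded. Finally, $\E_0\xi^2\le2\int(1+s^{-m})^2b_0<\infty$.
\end{proof}

\end{document}
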